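# The Price of Consistency for Size-Constrained Submodular Maximization in the MapReduce and Adaptive Complexity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general frameworks that move a submodular maximization algorithm to the MapReduce (MR) model require the algorithm to be consistent. Known consistent algorithms use more queries or more adaptive rounds than the best unrestricted ones. We ask what consistency costs for monotone objectives under a size constraint $k$, and find that the answer changes at the greedy ratio.

Below that ratio, consistency costs nothing relative to the best known bounds. We give an algorithm that is consistent in the same strong sense as greedy and always achieves ratio $1-1/e-\varepsilon$. It makes $O(n/\varepsilon+k/\varepsilon^2)$ queries in expectation and has adaptivity $O(\log(n)/\varepsilon^2)$ with high probability. It yields MR algorithms with linear query complexity and logarithmic adaptivity, with ratio $1/2-\varepsilon$ in two rounds and $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ rounds.

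Above the greedy ratio, the cost can be exponential. We construct classes of objectives that an MR algorithm solves almost exactly with four adaptive rounds, $O(n)$ queries and $o(n)$ communication. To beat greedy with a small relevant set, a consistent algorithm needs $2^{n^{\Omega(1)}}$ queries on one class. On another, it needs $\Theta(n)$ adaptive rounds if it makes polynomially many queries.

## 1 Introduction

Many summarization and data selection tasks ask for at most $k$ elements that maximize a monotone submodular function. This problem is called SMCC. On large inputs, one wants an algorithm for it that is distributed across machines, parallel within each machine, and economical in its queries to the objective.

**Distribution through Consistency.** Barbosa et al. [3] showed how to distribute any algorithm that is *consistent*: elements that it ignores one at a time are also ignored together. Chen, Dey and Kuhnle [1] combined this method with parallelism. They observed that the threshold routine inside the fast algorithm LS+PGB [4] is not consistent, and they repaired it.

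Their algorithm LAG returns an auxiliary set along with its solution. It also loses a factor $\log k$ in both queries and adaptivity. Their other consistent algorithm, LTC, makes $O(n)$ queries, but it is sequential and has ratio $1/4$. These losses suggest two questions.

*Q1: Must a consistent algorithm for SMCC be slower than an unrestricted one? Q2: If a class of objectives has a fast, parallel, low-communication MR algorithm, does it also have a fast, parallel, consistent algorithm?*

| Algorithm | Ratio | MR rounds | Adaptivity | Queries | Largest $k$ |
|---|---|---|---|---|---|
| R-DASH [1] | $\frac12(1-\frac1e-\varepsilon)$ | 2 | $\varepsilon^{-4}\log k\log n$ | $\varepsilon^{-4}n\log k$ | $n/\ell^2$ |
| T-DASH [1] | $\frac38-\varepsilon$ | 2 | $\varepsilon^{-3}\log n$ | $\varepsilon^{-4}n\log k$ | $\varepsilon n/(\ell^2\log k)$ |
| L-Dist [1] | $\frac18$ | 2 | $n/\ell$ | $n$ | $n/(\ell^2\log n)$ |
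| **Theorem 2** | $\frac12-\varepsilon$ | 2 | $\varepsilon^{-2}\log n$ | $\varepsilon^{-1}n$ | $n/\ell^2$ |
| G-DASH [1] | $1-\frac1e-\varepsilon$ | $O(1/\varepsilon)$ | $\varepsilon^{-5}\log k\log n$ | $\varepsilon^{-5}n\log k$ | $\varepsilon n/\ell^2$ |
| **Theorem 3** | $1-\frac1e-\varepsilon$ | $O(1/\varepsilon)$ | $\varepsilon^{-3}\log n$ | $\varepsilon^{-2}n$ | $\varepsilon n/\ell^2$ |

*Table 1: MR algorithms on $\ell$ machines. Earlier bounds are as stated in [1]. The last three columns omit constant factors.*

### 1.1 Contributions

Our first contribution is StaleGreedy (Theorem 1), which removes the losses behind Q1. It is consistent, needs no auxiliary set, and never fails. Its adaptivity matches that of LS+PGB. Its query bound improves on the $O(n/\varepsilon^2)$ of LS+PGB when $k\ll n$.

The algorithm is defined by sequential scans whose state is unaffected by rejected elements, so consistency is immediate. Each element is tested against an outdated copy of the solution, which lets long stretches of a scan run in parallel. Table 1 lists the resulting MR algorithms.

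Our second contribution is an unconditional negative answer to Q2 (Theorem 4). For any $r$ up to $2^{n^{1/5}/4}$ and large $n$, we give a class of objectives on which an MR algorithm needs four adaptive rounds. On the same class, $r+2$ adaptive rounds suffice for a consistent algorithm, and $r$ rounds do not suffice to beat greedy unless exponentially many queries are made. Hence there are scalable MR algorithms that no scalable consistent algorithm can match.

### 1.2 Organization

Section 2 presents StaleGreedy, and Section 3 derives the MR algorithms. Section 4 proves the separation and can be read independently of Sections 2 and 3.

### 1.3 Preliminaries

The ground set is $\mathcal N=\{1,\dots,n\}$. The function $f$ is monotone and submodular, and $f(\emptyset)=0$. Write $\Delta(e\mid S)=f(S+e)-f(S)$. For a *data set* $A\subseteq\mathcal N$, let $\mathrm{OPT}(A)$ be the largest value of a subset of $A$ of size at most $k$. The greedy ratio is $\rho_k=1-(1-1/k)^k$. We write $\log$ for $\log_2$.

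List an optimal set $O$ in any order, and let $w_o$ be the gain of $o$ over its predecessors. By submodularity,
$$\sum_{o\in O}w_o=f(O),\qquad f(O')\ge\sum_{o\in O'}w_o\quad\text{for all }O'\subseteq O.\tag{1}$$

**Models.** In the MR model, each of $\ell$ machines holds $O(n/\ell)$ elements and queries $f$ only on subsets of the elements it holds. As in [1], a computation by the workers followed by one on the primary machine counts as two rounds. An *adaptive round* is a batch of queries that depend only on the answers to earlier batches.

**Consistency.** An algorithm receives $A$ and random bits $\mathbf q$, and it queries only subsets of $A$. It returns a feasible solution $\mathrm{Sol}(A)\subseteq A$ and a *relevant set* $\mathrm{Rel}(A)\subseteq A$. It may report failure.

**Definition 1.** The algorithm is *consistent* if the following hold for every $\mathbf q$ and $A$.

- **(C1)** If $b\notin A$ and $b\notin\mathrm{Rel}(A+b)$, then $\mathrm{Rel}(A+b)=\mathrm{Rel}(A)$.
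- **(C2)** Let $B$ be disjoint from $A$, with $\mathrm{Rel}(A+b)=\mathrm{Rel}(A)$ for all $b\in B$. If the run on $A$ succeeds, then the run on $A\cup B$ succeeds and $\mathrm{Sol}(A\cup B)=\mathrm{Sol}(A)$.

Its *size* is the maximum of $|\mathrm{Rel}(A)|$. It is *strongly consistent* if, in addition, it never fails and $\mathrm{Rel}=\mathrm{Sol}$.

Condition (C2) is the randomized consistency property [1, Property 1]. Condition (C1) is verified in [1, Claim 1] for the threshold routine and is used in the MR analyses there. It cannot be dropped. If one pads $\mathrm{Sol}(A)$ so that $|\mathrm{Rel}(A)|\equiv|A|\pmod 2$, then any algorithm satisfies (C2) vacuously.

### 1.4 Related Work

**MapReduce Algorithms.** The strong consistency of greedy underlies the two-round algorithms of [2, 8]. The ratio $0.545$ in [8] exceeds our two-round ratio, but it takes $\Omega(nk)$ queries and $\Omega(k)$ adaptive rounds. Theorem 2 uses the shared sample of Kumar et al. [10] and Liu and Vondrák [7], and it removes their logarithmic overhead for guessing the optimum. Theorem 3 uses the framework of [3, 9], in the form given in [1].

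**Parallelizable and Fast Algorithms.** Constant ratios require $\Omega(\log n/\log\log n)$ adaptive rounds [6]. Linear query complexity with logarithmic adaptivity was obtained without consistency in [4, 5]. We borrow the following ideas:

- decreasing thresholds [11] and rising thresholds [4, 12];
- prefixes of a random order [13];
- estimating the optimum with subsamples and coarse filters [5];
- running a sequential random-order rule in parallel [14].

What is new is the design of the refresh rules and budgets, under which every element that influences the run fits in the solution.

**Lower Bounds.** Earlier lower bounds for distributed maximization, such as [17, 19], limit communication. We know of none that separates consistent algorithms from low-communication ones. Our construction perturbs a hard function of the type used in [16, 17]. Its chain of secrets is a standard way to force sequential work (see [18]). The word "consistent" is also used for algorithms with small recourse [20], which is a different notion.

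## 2 A Strongly Consistent, Linear-Query, Low-Adaptive Algorithm (StaleGreedy)

**Description.** Fix $\varepsilon\in(0,1/8]$ and put
$$L=\lceil1/\varepsilon\rceil,\qquad k'=k-\lfloor\varepsilon k\rfloor,\qquad \delta_s=\min\{1/2,\ \varepsilon\sqrt{k/s}\}.$$

StaleGreedy first calls Raise to increase a lower bound $\Gamma$ on the optimum. The elements used for this are collected in a small set $J$. It then calls Pass with decreasing thresholds to build a set $S$, and it returns $S\cup J$.

The sets $T^\circ$ and $S^\circ$ are outdated copies of $T$ and $S$. Updating a copy is called a *refresh*. The variables $\Gamma,J,S,\theta$ are global. The $t$-th scan takes from $\mathbf q$ its own uniformly random order of all of $\mathcal N$, and its own marks.

```
Algorithm 1: Raise(i, p)
1  D ← 2^((i+3)²);  T, T° ← ∅;  j ← 1
2  mark each element of N independently with probability p
3  for each marked e ∈ A, in random order:
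4      τ ← 2j²D²Γ/(εk)
5      if Δ(e | T°) ≥ τ:                                  ▷ accept e
6          call e good if Δ(e | T) ≥ τ;  T ← T + e
7          if f(T) ≥ 2Γ:  Γ ← 2Γ;  j ← j+1;  T° ← T
8          else if fewer than |T \ T°|/D elements of T \ T° are good:
9              T° ← T
10 J ← J ∪ T;  return j
```

```
Algorithm 2: Pass()                        ▷ τ(s) denotes (1 − δ_s)θ
1  S° ← S;  start a careful phase
2  for each e ∈ A, in random order:
3      if Δ(e | S°) ≥ τ(|S°|):                            ▷ accept e
4          call e good if Δ(e | S) ≥ τ(|S|), else bad;  S ← S + e
5          if |S| = k':  return
6          if the phase is careful:
7              S° ← S
8              if this phase has accepted L elements: start a bold phase
9          else if more than a 1/L fraction of this phase is bad:
10             S° ← S;  start a careful phase
11 θ ← τ(|S|);  record the checkpoint (S, θ)
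```

```
Algorithm 3: StaleGreedy(A, k, ε, q)
1  e* ← the first element of A with the largest singleton value
2  a ← f({e*})  (a ← 0 if A = ∅);  record the checkpoint (∅, a)
3  if a = 0:  return {e*}  (return ∅ if A = ∅)
4  Γ ← a;  J ← ∅
5  for i = ⌈log k⌉ down to 0:  j ← Raise(i, 2^(−i))       ▷ first sweep
6  m ← j
7  for i = m down to 0:  j ← Raise(i, 1)                  ▷ second sweep
8  U ← 2^20 j²Γ/ε;  θ ← min{a, U/(εk)};  S ← {e*}
9  while |S| < k' and 2kθ > f(S):  Pass()
10 return S ∪ J
```

**Theorem 1.** *Let $\nu=\max\{|A|,k,2\}$. StaleGreedy has the following properties.*

1. *It is strongly consistent.*
2. *For every $\mathbf q$, it returns at most $k$ elements, of value at least $(1-1/e-4\varepsilon)\mathrm{OPT}(A)$.*
3. *Its output can be computed with $O(\nu/\varepsilon+k/\varepsilon^2)$ expected queries. For every $\beta>0$, this computation takes $O(\varepsilon^{-2}\log\nu+\log(1/\beta))$ adaptive rounds with probability at least $1-\beta$.*

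### 2.1 Analysis of Consistency

**Lemma 1.** *Fix $\mathbf q$, and let $B$ be disjoint from $A$. Suppose no $b\in B$ belongs to the output on $A+b$. Then the runs on $A$ and $A\cup B$ have the same output and the same checkpoints.*

*Proof.* View each scan as visiting all of $\mathcal N$ and skipping the elements outside the data set. The choice of $e^*$ is also a scan: it proceeds by decreasing singleton value and accepts only the first element present.

The state changes only when an element is accepted or a scan ends. Whether an element is accepted depends only on that element, the state and $\mathbf q$. Every accepted element is output.

So in the run on $A+b$, the element $b$ is never accepted, and this run passes through the same states as the run on $A$. Hence $b$ would be rejected in every state of the run on $A$ in which it is visited. This holds for all $b\in B$. By induction on the visits, the run on $A\cup B$ passes through the same states as well. ∎

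With $\mathrm{Rel}=\mathrm{Sol}$, Lemma 1 gives (C1) and (C2). This proves part 1 of Theorem 1.

### 2.2 Analysis of Guarantees

Write $\mathrm{OPT}=\mathrm{OPT}(A)$ and assume $a>0$. Note that $a\le \mathrm{OPT}\le ka$.

#### 2.2.1 The Estimate of the Optimum

**Lemma 2.** *A call of Raise accepts at most $5\varepsilon k/D$ elements and preserves $a\le\Gamma\le\mathrm{OPT}$. When it ends, every feasible set of marked elements of $A$ has value at most $4j^2D^2\Gamma/\varepsilon$.*

*Proof.* Every gain is at most $a\le\Gamma$. So $f(T)<2\Gamma$ before each acceptance, and $f(T)<3\Gamma$ just after it. For each value of $j$, the number of good elements is therefore at most $3\Gamma/\tau=3\varepsilon k/(2j^2D^2)$.

Consider the $s\ge1$ elements accepted against one copy $T^\circ$, and suppose $G$ of them are good. They share one value of $j$. The first is good, and Line 8 gives $G\ge(s-1)/D$. Hence $s\le2DG$. Summing over $j$ gives
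$$|T|\le\frac{3\varepsilon k}{D}\sum_j j^{-2}\le\frac{5\varepsilon k}{D}.$$
In particular $T$ is feasible, so Line 7 keeps $\Gamma\le\mathrm{OPT}$.

Thresholds only rise. So at the end, every marked element of $A$ has gain below $2j^2D^2\Gamma/(\varepsilon k)$ over $T$. A feasible set of them has value at most $2\Gamma+2j^2D^2\Gamma/\varepsilon$. ∎

It follows that $|J|\le10\varepsilon k\sum_{i\ge0}2^{-(i+3)^2}\le\varepsilon k$. Thus the output has at most $k$ elements.

Let $g=\log(\mathrm{OPT}/\Gamma)$ be the current gap, and let $c_i=(i+3)^2+\log(1/\varepsilon)$.

**Lemma 3.** *In the first sweep, $\mathbb E[g]\le27c_{i+1}$ before the call with index $i$. In the second sweep, $g\le27c_{i+1}$ always holds before the call with index $i$. Consequently, $\mathrm{OPT}\le U\le O(\varepsilon^{-1}\log^2(1/\varepsilon))\,\mathrm{OPT}$ always holds.*

*Proof.* Consider a call that changes the gap from $g$ to $g'$. It returns $j=1+g-g'\le1+g$.

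Let $Y$ be the total weight, as in (1), of the marked elements of an optimal set $O$. Let $Y_{-o}$ be this total without $o$. Since $w_o\le a$ and $Y_{-o}\le Y$,
$$1\ge\Pr[Y>0]=\sum_{o:\,w_o>0}p\,w_o\,\mathbb E\Big[\frac1{w_o+Y_{-o}}\Big]\ge p\cdot\mathrm{OPT}\cdot\mathbb E\Big[\frac1{a+Y}\Big].$$
Put $Z=\log(\mathrm{OPT}/\max\{a,Y\})$. By Jensen's inequality, $\mathbb E[Z]\le\log(2/p)\le i+1$. If $p=1$, then $Z=0$.

By Lemma 2, $\max\{a,Y\}\le4j^2D^2\Gamma/\varepsilon$ at the end of the call. Using $2\log(1+g)\le g/2+3$, we get
$$g'\le g/2+5+2(i+3)^2+\log(1/\varepsilon)+Z.$$
So $\mathbb E[g'\mid g]\le g/2+3c_i$. If $p=1$, then $g'\le g/2+3c_i$ always.

Since $c_{i+1}\le\frac{16}9c_i$, a bound of $27c_{i+1}$ before the call gives a bound of $27c_i$ after it. The first sweep starts with $g\le\log k\le c_{\lceil\log k\rceil+1}$. Its last call has $p=1$. So by Lemma 2, the second sweep starts with $g\le\log(2^{20}m^2/\varepsilon)\le27c_{m+1}$. Both claims follow by induction.

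The final call has $p=1$ and $D=2^9$, and it returns $j\le1+27c_1$. Lemma 2 now gives both bounds on $U$. ∎

#### 2.2.2 Objective Value

We record three facts about the loop on Line 9 of Algorithm 3.

**(F1)** *At a checkpoint $(S',\theta')$, every $e\in A$ has $\Delta(e\mid S')\le\theta'$. At all times, $\mathrm{OPT}\le f(S)+k\theta$.*

The first claim holds because $\tau(s)$ is nondecreasing in $s$. The second holds initially because $k\theta\ge\mathrm{OPT}$, and it follows from the first whenever $\theta$ changes.

**(F2)** *At most $\varepsilon|S|$ elements of $S$ are bad, and $\sum_{s\le k}\delta_s\le2\varepsilon k$.*

A careful phase accepts only good elements. A bold phase of length $s$ has at most $(s-1)/L+1\le(s+L)/L$ bad elements, and it follows a careful phase of length $L$. The second claim follows from $\sum_{s\le k}s^{-1/2}\le2\sqrt k$.

**(F3)** *At all times, $|S|\le4\,\mathrm{OPT}/\theta$.*

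The element $e^*$ and the good elements make up at least half of $S$, and each of them gained at least $\theta/2$.

*Proof of Theorem 1, part 2.* If the loop stops with $2k\theta\le f(S)$, then $f(S)\ge\frac23\mathrm{OPT}$ by (F1).

Otherwise $|S|=k'$. The element $e^*$ multiplies $\mathrm{OPT}-f(S)$ by at most $1-1/k$. By (F1), a good element accepted when $|S|=s$ multiplies it by at most $1-(1-\delta_s)/k$. By (F2),
$$\mathrm{OPT}-f(S)\le e^{-(k'-3\varepsilon k)/k}\,\mathrm{OPT}\le e^{-1+4\varepsilon}\,\mathrm{OPT}\le(1/e+4\varepsilon)\,\mathrm{OPT}.\qquad∎$$

The next lemma is used in Section 3. It says that one run serves every threshold at once.

**Lemma 4.** *For every $\mu>0$, at least one of the following holds:*

1. *the output has value at least $(1-4\varepsilon)k\mu$;*
2. *some checkpoint $(S',\theta')$ has $\theta'\le\mu$ and $f(S')\ge(|S'|-4\varepsilon k)\mu$.*

*Proof.* If $a\le\mu$, take the checkpoint $(\emptyset,a)$. Otherwise, let $\theta_0$ be the initial value of $\theta$.

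If $\theta_0\le\mu<a$, then $\theta_0=U/(\varepsilon k)$. By (F3), the first pass runs to its end with $|S|\le4\varepsilon k<k'$. Its checkpoint satisfies (2).

Now let $\theta_0>\mu$. During all passes that start with $\theta>\mu$, (F2) gives $f(S)\ge(|S|-3\varepsilon k)\mu$. If some checkpoint has $\theta'\le\mu$, the first such checkpoint satisfies (2). If none does, the loop stops with $|S|=k'$ or with $f(S)\ge2k\theta>2k\mu$. In both cases (1) holds. ∎

#### 2.2.3 Query Complexity and Adaptivity

**Lemma 5.** *There are $O(1/\varepsilon)$ passes.*

*Proof.* Let $x=k\theta/\mathrm{OPT}$ at the start of a pass. The loop condition and (F1) give $x>1/3$. Lemma 3 gives $\log x=O(\log(1/\varepsilon))$.

By (F3), a completed pass multiplies $x$ by at most $1-\min\{1/2,\varepsilon\sqrt x/2\}$. Hence $O(1+2^{-h/2}/\varepsilon)$ passes start with $x\in[2^h,2^{h+1})$. Summing over $h$ proves the lemma. ∎

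**Parallel implementation.** We execute a scan in *steps*, each starting with an up-to-date copy. A step has two adaptive rounds.

1. Apply the current acceptance test to all remaining candidates, and discard those that fail. This is safe because the test only becomes stricter during a scan.
2. Let $V=(v_1,v_2,\dots)$ be the survivors, in scan order. Query the current set together with each prefix of $V$.

In Raise and in a bold phase, these answers determine the scan up to the next refresh. In a careful phase, they determine it until the phase is complete or some $v_t$ is rejected. The step ends at that point, or earlier if the scan ends.

The end of a step is a stopping time for revealing $v_1,v_2,\dots$. So, given the history, the next list $V$ is again in uniformly random order. We now show that steps are often *productive*, in a sense defined for each procedure. The last step of a scan always counts as productive.

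**Steps of Raise.** Call an element of $V$ *live at time $t$* if its gain over $T\cup\{v_1,\dots,v_t\}$ is at least $\tau$. Let $t^*$ be the first time at which fewer than $4|V|/D$ elements are live. The step is productive if it doubles $\Gamma$ or accepts at least $t^*$ elements. In the latter case, $|V|$ falls by a factor of at least $D/4$.

For $t<t^*$, the element $v_{t+1}$ is good with conditional probability at least $4/D$. Let $G_s$ count the good elements among $v_1,\dots,v_s$. Since $4(1-1/e)>2.5$, the process $\exp(2.5s/D-G_s)$ is a supermartingale up to time $t^*$.

An unproductive step ends at some $s<t^*$ with $1\le G_s<s/D$. The supermartingale then exceeds $e^{1.5}$. By Lemma 7(a), this has probability below $1/4$.

So a call with $v$ marked elements in $A$ makes $O(v(1+\mathbb E[\text{number of doublings}]))$ expected queries. The number of doublings is at most the gap before the call, and that gap is independent of the marks. By Lemma 3, the first sweep makes
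$$O\Big(\sum_i2^{-i}\nu\,c_{i+1}\Big)=O(\nu\log(1/\varepsilon))$$
expected queries.

In the second sweep, both $m$ and the total number of doublings have expectation $O(\log(1/\varepsilon))$. So the same bound holds there.

There are $O(\log\nu)$ calls and at most $\log k$ doublings in total. The number of productive steps in both sweeps is therefore always at most
$$O\Big(\log\nu+\sum_{i\ge0}\frac{\log\nu}{(i+3)^2-2}\Big)=O(\log\nu).$$

**Steps of Pass.** Put $\eta=1/(8L)$. Call an element of $V$ *dead at time $t$* if its gain over $S\cup\{v_1,\dots,v_t\}$ is below $\tau(|S|+t)$. The elements $v_1,\dots,v_t$ are dead at time $t$, and dead elements stay dead.

Let $t^*$ be the first time at which at least $\eta|V|$ elements are dead. The step is productive if it accepts at least $t^*$ elements. It then multiplies $|V|$ by at most $1-\eta$. For $t<t^*$, the element $v_{t+1}$ is dead at time $t$ with conditional probability at most $\eta$.

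- A careful step is productive or completes its phase, except with probability at most $L\eta=1/8$.
- In a bold step, let $b_s$ count the bad elements among $v_1,\dots,v_s$. Then $\exp(b_s-2\eta s)$ is a supermartingale up to time $t^*$. An unproductive step ends at some $s<t^*$ with $b_s>8\eta s$, so $b_s-2\eta s\ge\frac34b_s\ge\frac34$. By Lemma 7(a), this has probability at most $e^{-3/4}<1/2$.

So from any state, one of the next two steps is productive with probability at least $1/3$. Scanning $v$ candidates thus takes $O(v/\varepsilon)$ expected queries and $O(\varepsilon^{-1}\log\nu)$ productive steps.

To save queries, we split each pass into two blocks and treat each block as a scan. The first block consists of the first $d=\lceil\varepsilon|A|\rceil$ elements of $A$ in scan order. It costs $O(\nu+1/\varepsilon)$ expected queries.

We then apply the current test to the rest of $A$, and run the steps on the set $W$ of survivors. If a bold phase is in progress, one extra step finishes it, and we count that step as productive. The splitting does not change the output.

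Let $p_t$ be the probability that the $t$-th element of the pass is accepted. The test only becomes stricter, and the unscanned elements are exchangeable. So $p_t$ is nonincreasing. If the pass accepts $u$ elements in total, then
$$\mathbb E|W|=(|A|-d)\,p_{d+1}\le\frac{|A|}{d}\sum_{t\le d}p_t\le\frac{\mathbb E[u]}\varepsilon.$$
The pass therefore makes $O(\nu+1/\varepsilon+\mathbb E[u]/\varepsilon^2)$ expected queries.

*Proof of Theorem 1, part 3.* There are $O(1/\varepsilon)$ passes, and they accept at most $k$ elements in total. Adding the two sweeps gives $O(\nu/\varepsilon+k/\varepsilon^2)$ expected queries.

The whole run has $O(\varepsilon^{-2}\log\nu)$ productive steps. Each successive pair of steps contains one with conditional probability at least $1/3$. Lemma 7(b) gives the adaptivity bound. ∎

## 3 MR Algorithms with Linear Query Complexity and Logarithmic Adaptivity

In this section, $\mathrm{SG}$ denotes StaleGreedy and $\mathrm{OPT}=\mathrm{OPT}(\mathcal N)$. We assume $\ell\ge1/\varepsilon$ and $\ell^2\log n=O(n)$. Query bounds hold in expectation. Bounds on adaptivity and memory hold with probability at least $1-1/n$.

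### 3.1 Two MR Rounds

**Description.** Partition $\mathcal N$ evenly among the machines, in any way. Also give every machine the same bits $\mathbf q$ and the same sample $X$, which contains each element independently with probability $p=1/\ell$.

In the first round, each machine runs $\mathrm{SG}(X)$. It sends to the primary machine its elements of
$$V=\{e\in\mathcal N:\ \Delta(e\mid S')>\theta'\text{ for some checkpoint }(S',\theta')\}.$$

In the second round, the primary machine completes all checkpoints in parallel. To complete $S'$, it runs SG with fresh bits on $V$, with objective $f(S'\cup\cdot)-f(S')$ and budget $k-|S'|$. It returns the best of the completed sets and $\mathrm{SG}(X)$.

**Theorem 2.** *Let $k=O(n/\ell^2)$. This algorithm uses two MR rounds, $O(\varepsilon^{-2}\log n)$ adaptive rounds and $O(n/\varepsilon)$ queries. Its output always has value at least $(1/2-4\varepsilon)\mathrm{OPT}$.*

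*Proof.* **Memory.** We use a standard sampling argument (compare [15]). Fix $\mathbf q$. For a possible output $R$, let $V(R)=\{e\notin R:e\in\mathrm{SG}(R+e)\}$.

By (C1), deleting elements outside the output does not change the output. Together with (C2), this shows that $\mathrm{SG}(X)=R$ if and only if $R\subseteq X$ and $X\cap V(R)=\emptyset$. This event has probability $p^{|R|}(1-p)^{|V(R)|}$.

The corresponding probabilities at sampling rate $p/2$ sum to one. Since $(1-p)/(1-p/2)\le e^{-p/2}$, comparing the two rates gives
$$\Pr\big[|V(\mathrm{SG}(X))|\ge v\big]\le2^ke^{-pv/2}.$$

If $e\notin V(\mathrm{SG}(X))$, then the runs on $X$ and $X+e$ have the same checkpoints by Lemma 1, so $e\notin V$ by (F1). Hence $\mathbb E|V|=O(k\ell)$. With high probability, $|V|=O(\ell(k+\log n))=O(n/\ell)$ and $|X|=O(n/\ell)$.

**Query Complexity and Adaptivity.** By Lemma 5, there are $O(1/\varepsilon)$ checkpoints. The costs are:

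- $O(n/\varepsilon+\ell k/\varepsilon^2)$ queries for the $\ell$ runs on $X$;
- $O(n/\varepsilon)$ queries, in one adaptive round, to compute $V$;
- $O(k\ell/\varepsilon^2+k/\varepsilon^3)$ queries for the completions.

Each is $O(n/\varepsilon)$. The adaptivity follows from Theorem 1 and a union bound over the runs.

**Approximation Ratio.** Assume $\mathrm{OPT}>0$, and let $\mu=\mathrm{OPT}/(2k)$. Apply Lemma 4 to the run on $X$. In case (1) we are done. Otherwise, let $S'$ be the checkpoint set from case (2). Every element outside $V$ has gain at most $\mu$ over $S'$.

Let $T$ be the output of the run that completes $S'$, and apply Lemma 4 to that run. In case (1),
$$f(S'\cup T)\ge(|S'|-4\varepsilon k)\mu+(1-4\varepsilon)(k-|S'|)\mu\ge(1-8\varepsilon)k\mu.$$
In case (2), (F1) shows that the elements of $V$ also have gain at most $\mu$ over $S'\cup T$. Then $f(S'\cup T)\ge\mathrm{OPT}-k\mu=\mathrm{OPT}/2$. ∎

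### 3.2 Nearly Optimal Ratio

**Description.** We run G-DASH [1] with SG in place of LAG. Start with $C_0=\emptyset$. In round $t=1,\dots,L$, assign each element to a uniformly random machine. Each machine runs SG, with fresh bits, on its elements together with $C_{t-1}$. All outputs are added to $C_{t-1}$ to form $C_t$. The best output seen is returned.

**Theorem 3.** *Let $k=O(\varepsilon n/\ell^2)$. This algorithm uses $O(1/\varepsilon)$ MR rounds, $O(\varepsilon^{-3}\log n)$ adaptive rounds and $O(n/\varepsilon^2)$ queries. Its expected value is at least $(1-1/e-5\varepsilon)\mathrm{OPT}$.*

*Proof.* **Query Complexity and Adaptivity.** We have $|C_t|\le L\ell k=O(n/\ell)$. The bounds follow by applying Theorem 1 to each of the $L\ell$ runs.

**Approximation Ratio.** The argument is that of [1, 9]. Let $A_t$ be the input of machine 1 in round $t$. For an optimal set $O$, let
$$O_t=\{o\in O\setminus C_{t-1}:\ o\in\mathrm{SG}(A_t+o)\}.$$
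By symmetry of the machines, $\Pr[o\in O_t]=\Pr[o\in C_t\setminus C_{t-1}]$. These probabilities sum to at most one over $t$.

By Lemma 1, $\mathrm{SG}(A_t)=\mathrm{SG}(A_t\cup(O\setminus O_t))$. The ratio in Theorem 1 holds for every $\mathbf q$, so it applies although $O_t$ depends on the bits. Thus
$$f(\mathrm{SG}(A_t))\ge(1-1/e-4\varepsilon)f(O\setminus O_t).$$
By (1), the average of $\mathbb E f(O\setminus O_t)$ over $t$ is at least $(1-1/L)\mathrm{OPT}$. ∎

## 4 Beyond the Greedy Ratio: Consistency Can Be Exponentially Expensive

**Theorem 4.** *Let $k,\lambda,r$ be integers with $2\le k\le\lambda\le n^{1/5}$ and $1\le r\le2^{\lambda/3}$. There is a class $\mathcal F$ of monotone submodular functions on $\mathcal N$, with $O(\lambda+\log n)$-bit values, that has the following properties.*

1. *A deterministic MR algorithm achieves ratio $1-1/n$ for every $f\in\mathcal F$, every data set, and every partition of it among $\ell\le n^{1/5}$ machines. It uses three MR rounds, four adaptive rounds and $O(n)$ queries. Each machine broadcasts $2\lambda$ bits and sends $O(\lambda\log n)$ elements.*
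2. *A deterministic consistent algorithm of size $O(\lambda\log n)$ achieves the same ratio with $r+2$ adaptive rounds and $O(n+r)$ queries.*
3. *Consider any consistent algorithm of size $K$. Suppose that for every $f\in\mathcal F$ and every data set, with probability at least $1-\beta$, it succeeds within $r$ adaptive rounds and $2^{\lambda/3}$ queries. Then for some $f\in\mathcal F$, its expected ratio on $\mathcal N$ is at most*
$$\rho_k+\frac1n+\frac{kK}{n-k+1}+2k^22^{-\lambda/3}+(k+1)\beta.$$

**Corollary 1.** *Let $\lambda=\lfloor n^{1/5}\rfloor$. Consider consistent algorithms with size $o(n/k)$, failure probability $o(1/k)$ and ratio $\rho_k+\Omega(1)$.*

- *For $r=n$, their optimal adaptivity with polynomially many queries is $\Theta(n)$, although $O(n)$ queries suffice.*
- *For $r=\lfloor2^{\lambda/3}\rfloor$, their optimal query complexity is $2^{\Theta(n^{1/5})}$.*

The second item uses the fact that an algorithm with at most $r$ queries has at most $r$ adaptive rounds.

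### 4.1 The Class of Objectives

**Description.** Each objective hides an optimal set $O$. A lone element of $O$ looks like any other element unless it is queried with a password. The value of a set that contains one element of $O$ carries a password for the *other* elements of $O$, and this password looks like a random string.

Machines that exchange one string each can therefore unlock each other's elements. A consistent algorithm must instead recognize an element of $O$ while all the others are absent. Its only practical way to do so is to follow a chain of length $r$ to a master password.

**The base function.** For a set $O$ of size $k$, let
$$F(S)=1-(1-1/k)^{|S\setminus O|}\,\big(1-|S\cap O|/k\big).$$
This is a coverage function. Take the uniform measure on a product of copies of $\{1,\dots,k\}$. The elements of $O$ cover the $k$ values of one shared coordinate. Every other element covers one value of its own coordinate.

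We have $F(O)=1$, and
$$F(S)=1-(1-1/k)^{|S|}\quad\text{whenever }|S\cap O|\le1.\tag{2}$$
At fixed $|S|$, the value $F(S)$ is nondecreasing in $|S\cap O|$. A pair inside $O$ has value $2/k$, and every other pair has value $2/k-1/k^2$.

**Spelling a string.** A triple $x<y<z$ spells $1$ if $y-x<z-y$, and it spells $0$ otherwise. If $|S|\ge6\lambda$, then its first $6\lambda$ elements, read as consecutive triples, spell a string $\mathrm{word}(S)\in\{0,1\}^{2\lambda}$. The remaining elements form the *tail* of $S$. Put $\Lambda=2\lambda(\lceil\log n\rceil+2)$.

**Lemma 6.** *Every set of $\Lambda$ elements contains, for each $\sigma\in\{0,1\}^{2\lambda}$, a subset of $6\lambda$ elements that spells $\sigma$.*

*Proof.* Split the set into $2\lambda$ consecutive blocks $x_1<\dots<x_t$, where $t=\lceil\log n\rceil+2$. If all triples in a block spell $1$, then the distances from $x_1$ at least double from left to right. If all spell $0$, then the distances from $x_t$ at least double from right to left. Either case gives $x_t-x_1\ge2^{t-2}\ge n$, which is impossible. So each block can spell either bit. ∎

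**Secrets.** Each $o\in O$ has a list $P_o$ of $2^\lambda$ strings in $\{0,1\}^{2\lambda}$. There is also a chain of distinct strings $z_0,\dots,z_r$ of the same length, where $z_0$ is all zeros. Each nonempty set $S$ carries three labels.

- $\mathrm{tag}(S)$ is any string in $\{0,1\}^{2\lambda}$ if $S\cap O=\emptyset$. It is an entry of $P_o$ if $S\cap O=\{o\}$. It is $z_r$ if $|S\cap O|\ge2$.
- $\mathrm{next}(S)$ is $z_{j+1}$ if $\mathrm{word}(S)=z_j$ for some $j<r$. Otherwise it is $z_0$.
- $\mathrm{flag}(S)$ is $1$ if the tail of $S$ contains some $o\in O$ such that $\mathrm{word}(S)$ equals $z_r$ or lies in $P_{o'}$ for some $o'\ne o$. Otherwise it is $0$.

Let $\psi(S)\in[0,1)$ have these $4\lambda+1$ bits as its binary digits, and let $\psi(\emptyset)=0$. With $\phi(x)=2x(2n-x)$, define
$$f(S)=n^{-6}\Big(\lfloor n^6F(S)\rfloor+\phi(|S|)+\psi(S)\Big).$$
The class $\mathcal F$ consists of all functions obtained in this way. One query reveals the labels of $S$, since $\psi(S)$ is the fractional part of $n^6f(S)$.

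We can write $f=F+n^{-6}(\phi+\xi)$ with $|\xi|<1$. The first differences of $\phi$ are at least $2$, and its second differences equal $-4$. So $\phi+\xi$ is monotone and submodular, and so is $f$. Moreover, $0\le f-F\le3n^{-4}$.

### 4.2 The Two Algorithms

Both algorithms find a set $R\subseteq A$ with $|R|\ge\min\{k,|A|\}$ that contains $A\cap O$ whenever $|A\cap O|\ge2$.

They then finish in the same way. They query all pairs in $R$ and select every element that lies in a pair of value above $2/k-1/(2k^2)$. They fill the selection up to size $\min\{k,|A|\}$ with the first remaining elements of $R$.

The result maximizes $F$ over the feasible subsets of $A$. Since $\mathrm{OPT}(A)\ge1/k$ for nonempty $A$, its ratio for $f$ is at least $1-3kn^{-4}\ge1-1/n$.

*Proof of Theorem 4, part 1.* Let machine $i$ hold $A_i$. Let $H_i$ consist of its first $\min\{\Lambda,|A_i|\}$ elements, and put $X_i=A_i\setminus H_i$. If $X_i\ne\emptyset$, let $H_i(\sigma)\subseteq H_i$ spell $\sigma$, as in Lemma 6.

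1. Each nonempty machine broadcasts $\mathrm{tag}(A_i)$.
2. Each machine with $X_i\neq\emptyset$ reads $\mathrm{flag}(H_i(\sigma)\cup X_i)$ for every broadcast string $\sigma$. It keeps its own tag and the first string, if any, that raises the flag. For these strings $\sigma$ and every $e\in X_i$, it reads $\mathrm{flag}(H_i(\sigma)+e)$. Every machine sends $H_i$ and its flagged elements to the primary machine.
3. The primary machine finishes on the set $R$ that it receives.

Suppose $|A\cap O|\ge2$ and $o\in X_i\cap O$. If $|A_i\cap O|\ge2$, then the machine's own tag is $z_r$, which flags $o$.

Otherwise, another machine holds an element of $O$. Its tag is $z_r$ or lies in some $P_{o'}$ with $o'\ne o$. So some string raises the flag on $X_i$. Any such string flags $o$, because $o$ is the only element of $O$ in $X_i$. In both cases $o\in R$.

Only elements of $O$ are flagged, so $|R|\le\ell\Lambda+k$. There are four adaptive rounds, and the number of queries is at most $\ell+\ell^2+2n+|R|^2=O(n)$. ∎

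*Proof of Theorem 4, part 2.* Let $H$ consist of the first $\min\{\Lambda,|A|\}$ elements of $A$. If $A\ne H$, read $z_1,\dots,z_r$ with $r$ successive queries. Then test each element of $A\setminus H$ with the password $z_r$. Set $\mathrm{Rel}(A)=R=H\cup(A\cap O)$, and finish on $R$.

For $b\notin A$, we have $b\notin\mathrm{Rel}(A+b)$ exactly when $b\notin O$ and at least $\Lambda$ elements of $A$ precede $b$. Adding any number of such elements leaves $R$ unchanged, and the solution depends only on $R$. This gives (C1) and (C2). ∎

### 4.3 The Lower Bound

*Proof of Theorem 4, part 3.* Choose $f$ at random, independently of $\mathbf q$, as follows.

- The elements $o_1,\dots,o_k$ of $O$ are uniformly random and distinct.
- The strings $z_1,\dots,z_r$ are uniformly random, distinct and nonzero.
- All list entries, and the tags of sets disjoint from $O$, are independent uniform strings.
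- Each set with $S\cap O=\{o\}$ takes its tag from an independent uniform position of $P_o$.

Put $A=\mathcal N\setminus O$ and $Q=2^{\lambda/3}$.

**A single optimal element is unlikely to be relevant.** Fix $i$, and condition on all $o_{i'}$ with $i'\ne i$. The set $A+o_i$ is now fixed, and $o_i$ is uniform among its $n-k+1$ elements.

Compare the real run on $A+o_i$ with an *ideal run*. In the ideal run, $F$ is given by (2), all tags are independent uniform strings, and all flags are $0$. In adaptive round $t$, the label $\mathrm{next}$ recognizes only the words $z_0,\dots,z_{t-1}$.

The ideal run is cut off before it exceeds $r$ rounds or $Q$ queries. Its relevant set is taken to be empty if it is cut off or returns more than $K$ relevant elements. The ideal run is independent of $o_i$. So its relevant set contains $o_i$ with probability at most $K/(n-k+1)$.

Reveal the entries of $P_{o_i}$ only when they are used as tags. An entry used for the first time is a fresh uniform string. The two runs can therefore be coupled to agree up to the cutoff, unless one of the following occurs in the ideal run.

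- Two different queried sets use the same position of $P_{o_i}$. This has probability at most $Q^22^{-\lambda}$.
- A query spells an entry of some $P_{o_{i'}}$ with $i'\ne i$. These lists are independent of the ideal run, so this has probability at most $Q(k-1)2^{-\lambda}$.
- A query in round $t$ spells one of $z_t,\dots,z_r$. The queries in round $t$ depend on the chain only through $z_1,\dots,z_{t-1}$. So this has probability at most $Qr/(2^{2\lambda}-r)\le Q2^{-\lambda}$.

These bounds sum to at most $(k+1)2^{-\lambda/3}$. The real run exceeds its limits with probability at most $\beta$. Hence
$$\Pr[o_i\in\mathrm{Rel}(A+o_i)]\le\frac K{n-k+1}+(k+1)2^{-\lambda/3}+\beta.$$

**Applying consistency.** Take a union bound over $i$ and over failure of the run on $A$. Except with probability
$$\gamma=\frac{kK}{n-k+1}+2k^22^{-\lambda/3}+(k+1)\beta,$$
the run on $A$ succeeds and $o_i\notin\mathrm{Rel}(A+o_i)$ for every $i$.

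In that event, (C1) and (C2) give $\mathrm{Sol}(\mathcal N)=\mathrm{Sol}(A)$. This set avoids $O$, so its $F$-value is at most $\rho_k$. Since $F\le1$ everywhere,
$$\mathbb E f(\mathrm{Sol}(\mathcal N))\le\rho_k+\gamma+3n^{-4}.$$
Finally, $\mathrm{OPT}(\mathcal N)\ge f(O)\ge1$. Averaging over $f$ completes the proof. ∎

## 5 Discussion and Conclusion

For ratios below $1-1/e$, the losses in the consistent algorithms of [1] can all be removed together. One algorithm has linear query complexity, logarithmic adaptivity, no auxiliary set and no failure event. We do not claim that its adaptivity or its dependence on $\varepsilon$ is optimal, and we have not evaluated it empirically.

Above the greedy ratio, consistency can be far harder to achieve than distribution and parallelism together. The objectives in Section 4 are built for this purpose, and they say nothing about any particular application. They do rule out a general efficient conversion of low-communication MR algorithms into consistent ones.

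StaleGreedy uses randomness only for efficiency, since its ratio and its consistency hold for every $\mathbf q$. We leave open whether a deterministic consistent algorithm of size $O(k)$ can achieve a constant ratio with polynomially many queries and polylogarithmic adaptivity.

## Appendix A: Probability Lemma

**Lemma 7.**

*(a) A nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.*

*(b) Suppose each trial in a sequence succeeds with conditional probability at least $1/3$, given the past. Then, with probability at least $1-\beta$, the first $O(M+\log(1/\beta))$ trials contain at least $M$ successes.*

Part (a) is Ville's inequality. Part (b) follows from stochastic domination by independent trials and the Chernoff bound.

## References

1. Y. Chen, T. Dey, A. Kuhnle. Scalable distributed algorithms for size-constrained submodular maximization in the MapReduce and adaptive complexity models. arXiv:2206.09563.
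2. R. Barbosa, A. Ene, H. Nguyen, J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML 2015.
3. R. Barbosa, A. Ene, H. Nguyen, J. Ward. A new framework for distributed submodular maximization. FOCS 2016.
4. Y. Chen, T. Dey, A. Kuhnle. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. NeurIPS 2021.
5. M. Fahrbach, V. Mirrokni, M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. SODA 2019.
6. E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.
7. P. Liu, J. Vondrák. Submodular optimization in the MapReduce model. SOSA 2019.
8. V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC 2015.
9. E. Kazemi, S. Minaee, M. Feldman, A. Karbasi. Regularized submodular maximization at scale. ICML 2021.
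10. R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA 2013.
11. A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.
12. A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. AISTATS 2021.
13. E. Balkanski, A. Rubinstein, Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. STOC 2019.
14. G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA 2012.
15. B. Gärtner, E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. Discrete & Computational Geometry, 2001.
16. G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Mathematics of Operations Research, 1978.
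17. A. McGregor, H. Vu. Better streaming algorithms for the maximum coverage problem. ICDT 2017.
18. M. Mahmoody, T. Moran, S. Vadhan. Time-lock puzzles in the random oracle model. CRYPTO 2011.
19. S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA 2018.
20. S. Fu, Q. Zhang, D. Tao. A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986.
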